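\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{\bf A convex envelope formula for open-loop mean-variance equilibria with wealth dependent risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop sub-game perfect equilibria of the mean-variance problem in a Black--Scholes market. The risk aversion $\gamma(x)$ depends on current wealth, and $x\gamma(x)$ is assumed to lie between two positive constants and to have bounded derivatives in $\log x$. On every horizon $T$ there is exactly one equilibrium with positive wealth. At zero interest rate its feedback rule converges as $T\to\infty$, at the sharp rate $T^{-1/2}$, to an explicit rule given by a convex envelope. The limit does not change when $\gamma$ is multiplied by a constant, and it vanishes identically if and only if $\gamma$ is nonincreasing. For an interest rate $r$ with $|r|T\le1$, the same approximation holds with an additional error of order $|r|T$.
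\end{abstract}

\section{Introduction}

An investor who trades off the mean of her terminal wealth against its variance will want to revise tomorrow the plan that she finds best today. Following Strotz (1955), and Ekeland and Lazrak (2006), this conflict is treated as a game among her successive selves. Basak and Chabakauri (2010) found the equilibrium for constant risk aversion. The amount that it puts in the stock does not depend on wealth. This led Bj\"ork, Murgoci and Zhou (2014) to let the risk aversion be a function $\gamma(x)$ of current wealth, and to construct a closed-loop equilibrium when $\gamma(x)$ is proportional to $1/x$. Hu, Jin and Zhou (2012, 2017) studied open-loop equilibria, in which a deviation leaves the later control process unchanged, and proved existence and uniqueness when the risk tolerance $1/\gamma$ is affine. Djehiche and Huang (2016) characterized equilibria of this kind for SDEs of mean field type by a maximum principle. In their Section 4.2 they write down the equilibrium conditions for a general $\gamma$, observe that their ansatz then gives no conclusion, and solve the case where $x\gamma(x)$ is constant.

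Less is known when the risk tolerance is nonlinear. Hamaguchi (2021) solved flows of forward-backward SDEs on short intervals. Possama\"i and Rodriguez Polo (2026) treat state dependent preferences with uncontrolled volatility. The closest work is that of Cheng, Liang, Wang and Yu (2026). They let the risk tolerance take one of two values, according to whether wealth is above or below a population average. They reduce the open-loop problem to a quasilinear parabolic equation and prove that a mean field equilibrium exists on a given horizon.

In this paper we ask what the investor of Djehiche and Huang does, for a general $\gamma$, when the horizon is far away. We are not aware of earlier work on this question for open-loop equilibria. The two explicit cases point in different directions: at zero interest rate, a constant $\gamma$ gives a constant position, while a constant $x\gamma(x)$ gives a position of order $1/T$. We assume throughout that $x\gamma(x)$ lies between two positive constants and is smooth, with bounded derivatives in $\log x$. No monotonicity is required.

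We first show that on every horizon there is exactly one equilibrium with positive wealth, and that it is given by a feedback rule $\hat\varphi(t,x)$. The main result describes this rule. Plot $\int^x\gamma$ against $\int^x\gamma^2$, and let $D(x)$ be the height of the curve above its lower convex envelope. If the interest rate is zero and the stock has drift $\alpha>0$ and volatility $\sigma$, then
\begin{equation}\label{intro}
\lim_{T\to\infty}\hat\varphi(t,x)=\frac{2\alpha}{\sigma^2}\,\frac{D(x)}{\gamma(x)} .
\end{equation}
Thus the position survives only on those intervals of wealth where the curve leaves its envelope, and its limit does not depend on the overall level of risk aversion. The error, as a fraction of wealth, is $O(T^{-1/2})$ uniformly in $x$. The constant depends on $\gamma$ only through the two bounds on $x\gamma(x)$, and the exponent cannot be improved. For an interest rate $r\ne0$ we obtain the same estimate with an extra term of order $|r|T$, provided that $|r|T\le1$. We make no claim about the limit $T\to\infty$ at a fixed $r\neq0$, or about closed-loop equilibria.

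At zero interest rate we also find the leading term in two cases where the limit \eqref{intro} vanishes. Inside the set $\{D=0\}$, at points where $\gamma'<0$, the position is of order $1/T$. On a maximal straight piece of the envelope that coincides with the curve, it is of order $1/\sqrt T$ and has the form of the goal reaching strategy of Kulldorff (1993) and Browne (1999). Finally, let $\bar\tau(x)$ be the slope of the envelope. It is the risk tolerance made monotone by ironing, a device familiar from Myerson (1981). We show that, to leading order, $(T-t)\bar\tau(X(t))$ is constant along the equilibrium wealth process up to any time $\lambda T$ with $\lambda<1$.

The envelope appears because, at zero interest rate, the equilibrium equation is a viscous scalar conservation law in disguise. The role of convex envelopes for such laws goes back to Gelfand (1959) and Oleinik (1959). For the large time behaviour of bounded solutions with a nonconvex flux see Weinberger (1990), and Henkin and Shananin (2004). We regard the gradient of the solution as a function of the solution, as in Bianchini and Bressan (2002), and Bressan, Caravenna and Shen (2026). Our problem has unbounded data, a degenerate viscosity and possibly infinitely many shocks, and we need a uniform estimate of the gradient. We prove it directly by the maximum principle.

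Section \ref{sec:problem} states the problem, and Section \ref{sec:eq} constructs the equilibrium (Theorem \ref{th:eq}). The convex envelope formula (Theorem \ref{th:main}) is stated in Section \ref{sec:long} and proved in Section \ref{sec:proof}. Section \ref{sec:app} derives the finer asymptotics. Section \ref{sec:ex} works out a model with two levels of relative risk aversion.

The letter $C$ denotes a positive constant, not always the same, that depends only on the bounds $\underline R$ and $\overline R$ in Assumption \ref{ass}.

\section{Notation and statement of the problem}\label{sec:problem}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)$. We write $E_t$ and $\Var_t$ for the conditional mean and variance given $\mathcal F_t$. For a horizon $T>0$, let $\cU[0,T]$ be the set of real progressively measurable processes with $E\int_0^T u(t)^2dt<\infty$. If the amount $u(t)$ is held in the stock, wealth satisfies
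\begin{equation}\label{wealth}
dX^u(t)=\big(rX^u(t)+(\alpha-r)u(t)\big)dt+\sigma u(t)\,dW(t),\qquad X^u(0)=x_0>0,
\end{equation}
where $\sigma>0$ and $\alpha>r$ are constants. Given $\gamma:(0,\infty)\to(0,\infty)$, the cost at time $t$ is
\begin{equation}\label{cost}
J(t,u)=\frac{\gamma(X^u(t))}{2}\Var_t\big(X^u(T)\big)-E_t\big[X^u(T)\big].
\end{equation}
For $\hat u,u\in\cU[0,T]$, the spike variation $u^\e$ equals $u$ on $[t,t+\e]$ and equals the process $\hat u$ elsewhere.

\begin{definition}\label{def:eq}
A strategy $\hat u\in\cU[0,T]$ is an (open-loop sub-game perfect) {\bf equilibrium} if its wealth $\hat X=X^{\hat u}$ is almost surely positive on $[0,T]$ and if, for each $u\in\cU[0,T]$ and a.e.\ $t$,
\[
\e^{-1}\big(J(t,\hat u)-J(t,u^\e)\big)^+\longrightarrow0\quad\text{in probability as }\e\downarrow0 .
\]
\end{definition}

Positivity is needed for $\gamma(\hat X(t))$ to be defined. It is not imposed on deviations.

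We also use the feedback form of this notion, as in Section 4 of Djehiche and Huang (2016). Let $J(t,x,u)$ be the cost \eqref{cost}, with the ordinary mean and variance, when \eqref{wealth} starts from $x$ at time $t$.

\begin{definition}\label{def:fb}
A function $\hat\varphi$ on $[0,T]\times(0,\infty)$ is an {\bf equilibrium rule} if the following holds for every $t<T$ and $x>0$. The equation \eqref{wealth} with feedback $\hat\varphi$, started from $(t,x)$, has a unique positive solution $\hat X^{t,x}$, the process $\hat u=\hat\varphi(\cdot,\hat X^{t,x}(\cdot))$ is square integrable, and
\[
\limsup_{\e\downarrow0}\frac{J(t,x,\hat u)-J(t,x,u^\e)}{\e}\le0\qquad\text{for all }u\in\cU[0,T].
\]
\end{definition}

The next assumption is in force in the whole paper.

\begin{assumption}\label{ass}
The relative risk aversion $R(x)=x\gamma(x)$ satisfies
\begin{itemize}
\item[(i)] $0<\underline R\le R(x)\le\overline R<\infty$ for all $x>0$;
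\item[(ii)] $\xi\mapsto R(e^\xi)$ is smooth on $\mathbb R$, and each of its derivatives is bounded.
\end{itemize}
\end{assumption}

We set
\[
\tau=\frac1\gamma,\qquad K=\sup|\tau'|,\qquad \theta=\frac{\alpha-r}{\sigma},\qquad \rho=\frac r{\theta^2},\qquad s(t)=\theta^2(T-t).
\]
Then $x/\overline R\le\tau(x)\le x/\underline R$ and $K<\infty$. We further define
\begin{equation}\label{ABL}
A(x)=-\int_x^\infty\gamma(y)^2dy,\qquad B(x)=\int_1^x\gamma(y)\,dy,\qquad Lf=(\tau^2f')' .
\end{equation}
The function $A$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,0)$. We call $f$ \emph{$A$-convex}, or \emph{$A$-affine}, if $f\circ A^{-1}$ is convex, or affine. Since $df/dA=\tau^2f'$, a smooth $f$ is $A$-convex exactly when $Lf\ge0$. Note that $dB/dA=\tau$ and $LB=\tau'$.

\section{The adjoint equation and the equilibrium strategy}\label{sec:eq}

Let $\hat u\in\cU[0,T]$ have positive wealth $\hat X$. Define $Y$ and $Z$ by
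\[
Y(t)=E_t[\hat X(T)],\qquad dY(t)=Z(t)\,dW(t).
\]
The first order adjoint processes of self $t$, for the cost divided by $\gamma(\hat X(t))$, are
\[
p^t(t')=e^{r(T-t')}\big(\tau(\hat X(t))+Y(t)-Y(t')\big),\qquad q^t(t')=-e^{r(T-t')}Z(t').
\]
The next lemma is the condition $(\alpha-r)p^t(t)+\sigma q^t(t)=0$ of Djehiche and Huang (2016); see also Hu {\it et al.} (2017) and Cheng {\it et al.} (2026). We include the short proof in our setting.

\begin{lemma}\label{lem:foc}
The strategy $\hat u$ is an equilibrium if and only if
\begin{equation}\label{foc}
Z(t)=\theta\,\tau(\hat X(t)),\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu(t')=\sigma e^{r(T-t')}(u(t')-\hat u(t'))$ and $\gamma_t=\gamma(\hat X(t))$. The spike changes terminal wealth by $\Delta=\int_t^{t+\e}\nu\,(\theta\,dt'+dW)$. The conditional covariance of $\Delta$ and $\hat X(T)$ is
\[
E_t\int_t^{t+\e}\nu(t')\big(Z(t')+\theta(Y(t')-Y(t))\big)dt'.
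\]
With $\Xi(t')=Z(t')-Z(t)+\theta(Y(t')-Y(t))$ we therefore have
\begin{equation}\label{expand}
J(t,u^\e)-J(t,\hat u)=\frac{\gamma_t}2\Var_t\Delta+(\gamma_tZ(t)-\theta)\,E_t\!\int_t^{t+\e}\!\nu\,dt'+\gamma_t\,E_t\!\int_t^{t+\e}\!\nu\,\Xi\,dt' .
\end{equation}
By Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions, for a.e.\ $t$ we have $E\int_t^{t+\e}\Xi^2=o(\e)$ and $E\int_t^{t+\e}\nu^2=O(\e)$. The last term in \eqref{expand} is then $o(\e)$ in probability, so \eqref{foc} is sufficient.

Conversely, let $\hat u$ be an equilibrium and take for $\nu$ a rational constant. For a.e.\ $t$ we get $\frac12\gamma_t\nu^2+(\gamma_tZ(t)-\theta)\nu\ge0$ a.s. Since this holds for all rational $\nu$, \eqref{foc} follows.
\end{proof}

We will express the equilibrium through the equation
\begin{equation}\label{pde}
w_s=\cN[w]:=\tfrac12w^2L(w-2B)+\rho\,(xw_x-w),\qquad w(0,x)=1,
\end{equation}
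for $s\ge0$ and $x>0$. A solution is called \emph{regular} if it is smooth and positive, and if $w$, $1/w$, $xw_x$ and $x^2w_{xx}$ are bounded when $s$ is bounded.

\begin{theorem}[Existence and uniqueness]\label{th:eq}
Let Assumption \ref{ass} hold. Then \eqref{pde} has a unique regular solution $w$ on $[0,\infty)\times(0,\infty)$. For every $T>0$,
\begin{equation}\label{rule}
\hat\varphi(t,x)=\frac{\alpha-r}{\sigma^2\gamma(x)}\;w(s(t),x)
\end{equation}
is an equilibrium rule. For every $x_0>0$, the strategy that it generates is the only equilibrium in the sense of Definition \ref{def:eq}.
\end{theorem}

Thus $w$ is the ratio of the equilibrium position to the myopic position $(\alpha-r)/(\sigma^2\gamma(x))$. The proof follows the four step scheme of Ma, Protter and Yong (1994). It uses two lemmas that will also be needed later.

\begin{lemma}[Comparison]\label{lem:comp}
Let $w$ be a regular solution for $0\le s\le S$, and let $I$ be $(0,\infty)$ or a compact subinterval of it. Let $v$ be bounded and continuous on $[s_0,S]\times I$, and of class $C^{1,2}$ on $(s_0,S]\times\operatorname{int}I$. Suppose that $v\ge w$ at $s=s_0$ and, if $I$ is compact, at its end points. If $v_s\ge\cN[v]$ wherever $v<w$, then $v\ge w$. The same holds with all inequalities reversed.
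\end{lemma}

\begin{proof}
Where $z=w-v$ is positive,
\[
z_s\le\tfrac12v^2Lz+\rho xz_x+kz,\qquad k=\tfrac12(w+v)L(w-2B)-\rho,
\]
and $k$ is bounded. For $f(x)=x+1/x$, both $|Lf|$ and $|xf'|$ are bounded by a multiple of $f$. Choose $\lambda$ with $\lambda f>\frac12v^2Lf+\rho xf'+kf$. For $\e>0$, the function $z-\e e^{\lambda s}f$ is negative at $s=s_0$ and near the ends of $I$. By the choice of $\lambda$ it cannot have a first zero. Now let $\e\downarrow0$. For the reversed statement take $z=v-w$.
\end{proof}

\begin{lemma}\label{lem:F}
There is a smooth function $F$ on $(0,\infty)$ such that
\[
0\le B-F\le C,\qquad |xF'|\le C,\qquad LF\ge1/C .
\]
\end{lemma}

\begin{proof}
We have $\underline R^2\le x|A(x)|\le\overline R^2$. Use the variable $\eta=-\log|A(x)|\in\mathbb R$. It satisfies $\eta'=\gamma^2/|A|$, so $1/C\le x\eta'\le C$. If $f=\phi(\eta)$, then
\begin{equation}\label{eta}
\tau^2f'=e^\eta\phi'(\eta),\qquad Lf=(|A|\tau)^{-2}\big(\phi'(\eta)+\phi''(\eta)\big).
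\end{equation}
Write $B=\beta(\eta)$. Then $\beta'=|A|\tau$ lies between $b_0=\underline R^2/\overline R$ and $b_1=\overline R^2/\underline R$. Put $b=2b_1/b_0$ and
\[
F=\phi(\eta),\qquad \phi(\eta)=\frac1b\int_0^b\beta(\eta-y)\,dy .
\]
Then $0\le\beta-\phi\le bb_1$, $b_0\le\phi'\le b_1$ and $|\phi''|\le b_1/b=b_0/2$. By \eqref{eta}, $LF\ge b_0/(2b_1^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eq}]
\emph{Step 1: the equation \eqref{pde}.} Uniqueness follows from Lemma \ref{lem:comp}. For existence, let $f=2(B-F)$ and $M=\sup(|f|+|xf'|)$, and let $k$ solve $k'=|\rho|(k+M)$ with $k(0)=1$. The functions
\[
v^-=e^{-(K+|\rho|)s},\qquad v^+=f(x)+k(s)
\]
satisfy $v^-_s\le\cN[v^-]$ and $v^+_s\ge\cN[v^+]$, and $v^-\le1\le v^+$ at $s=0$.

Fix $S$, and let $M_0=\inf v^-$ and $M_1=\sup v^+$ over $s\le S$. Let $\chi$ be smooth and positive, constant near $\pm\infty$, and equal to the identity on $[M_0/2,2M_1]$. Replace each undifferentiated $w$ in $\cN[w]$ by $\chi(w)$. In the variable $\xi=\log x$ we obtain an equation
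\[
w_s=a_2(\xi,w)w_{\xi\xi}+a_1(\xi,w)w_\xi+a_0(\xi,w),
\]
in which the $a_i$ and their derivatives are bounded and $\inf a_2>0$. With initial value $1$, such an equation has a classical solution on $[0,S]\times\mathbb R$ for which $w$, $w_\xi$, $w_{\xi\xi}$ and $w_s$ are bounded and H\"older continuous; see Lady\v zenskaja, Solonnikov and Ural'ceva (1968), Chapter V, Theorem 8.1. The solution is smooth by Schauder estimates. As long as it stays in $[M_0/2,2M_1]$ it solves \eqref{pde}, and Lemma \ref{lem:comp} then confines it to $[M_0,M_1]$. Since $w_s$ is bounded, it stays there up to time $S$, which was arbitrary.

\emph{Step 2: \eqref{rule} is an equilibrium.} Equation \eqref{pde} can be written as
\begin{equation}\label{recip}
(1/w)_s=\tfrac12L(2B-w)+\rho\,(x/w)_x .
\end{equation}
Define $m$ by
\begin{equation}\label{m}
m_s=\tau-\tfrac12\tau^2w_x+\rho x/w,\qquad m(0,x)=x .
\end{equation}
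Then $m_x=1/w$ by \eqref{recip}, and $m(s,0+)=0$. Hence $m(s,\cdot)$ is an increasing bijection of $(0,\infty)$.

Under the feedback \eqref{rule}, wealth satisfies
\[
d\hat X=(r\hat X+\theta^2\tau w)\,dt+\theta\tau w\,dW .
\]
The corresponding equation for $\log\hat X$ has bounded Lipschitz coefficients. So there is a unique positive solution from every $(t,x)$, with moments of all orders. It\^o's formula and \eqref{m} give $d\,m(s(t),\hat X(t))=\theta\tau(\hat X(t))\,dW(t)$. It follows that
\begin{equation}\label{Ym}
Y(t)=m(s(t),\hat X(t))
\end{equation}
and that \eqref{foc} holds. By Lemma \ref{lem:foc} the strategy is an equilibrium.

If we start from $(t,x)$, then \eqref{expand} holds with the ordinary mean and variance, and its middle term is zero. Since $\tau$ is Lipschitz, $E\,\Xi(t')^2=O(t'-t)$. The last term is therefore $O(\e)\,(E\int_t^{t+\e}\nu^2)^{1/2}=o(\e)$. Thus $\hat\varphi$ satisfies Definition \ref{def:fb}.

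\emph{Step 3: uniqueness.} Let $\hat u$ be any equilibrium, so that $dY=\theta\tau(\hat X)\,dW$. Let $\mathbb Q$ be the measure on $\mathcal F_T$ under which $W(t)+\theta t$ is a Brownian motion. Its density is square integrable. By the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, integrals of processes in $\cU[0,T]$ against this Brownian motion are $\mathbb Q$-martingales. Hence $E^{\mathbb Q}_t\hat X(t')=e^{r(t'-t)}\hat X(t)$ and
\[
Y(t)=E_t^{\mathbb Q}\Big[\hat X(T)+\theta^2\int_t^T\tau(\hat X(t'))\,dt'\Big].
\]
With $s=s(t)$, this yields
\begin{equation}\label{Ybound}
e^{-|\rho|s}\big(1+s/\overline R\big)\le\frac{Y(t)}{\hat X(t)}\le e^{|\rho|s}\big(1+s/\underline R\big).
\end{equation}
In particular, by \eqref{Ym} at $t=0$, the same bounds hold for $m(s,x)/x$ for all $s$ and $x$.

Let $n(s,\cdot)$ be the inverse of $m(s,\cdot)$, and put $\tilde X(t)=n(s(t),Y(t))$. By the preceding bounds, $\hat X/\tilde X$ lies between two positive constants. We have $n_y=w$, $n_{yy}=ww_x$ and $n_s=-wm_s$. With $w$ and $w_x$ evaluated at $(s(t),\tilde X(t))$, It\^o's formula gives
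\[
d\tilde X=\Big(r\tilde X+\theta^2w\tau(\tilde X)+\tfrac12\theta^2ww_x\big(\tau(\hat X)^2-\tau(\tilde X)^2\big)\Big)dt+\theta w\tau(\hat X)\,dW .
\]
Set $U=\hat X-\tilde X$ and $\zeta=\sigma\hat u-\theta w\tau(\hat X)$. Then $U(T)=0$ and $dU=\kappa U\,dt+\zeta\,(dW+\theta\,dt)$, where
\[
\kappa=r+\theta^2w\,\frac{\tau(\hat X)-\tau(\tilde X)}{\hat X-\tilde X}\Big(1-\tfrac12w_x\big(\tau(\hat X)+\tau(\tilde X)\big)\Big)
\]
and $0/0=0$. The process $\kappa$ is bounded, because $w$, $xw_x$, $\tau'$ and $\hat X/\tilde X$ are bounded. So $\exp(-\int_0^t\kappa)\,U(t)$ is a $\mathbb Q$-martingale that vanishes at $T$. Hence $U=0$ and $\zeta=0$, which means that $\hat u(t)=\hat\varphi(t,\hat X(t))$ a.e.
\end{proof}

\begin{remark}
If $R$ is constant, then $1/w=e^{\rho s}+(e^{\rho s}-1)/(\rho R)$, read as $1+s/R$ when $\rho=0$. In this case \eqref{rule} is the rule found in Section 4.2 of Djehiche and Huang (2016).
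\end{remark}

\section{The equilibrium over long horizons}\label{sec:long}

Let $\bar B$ be the largest $A$-convex function below $B$. It exists by Lemma \ref{lem:F}. Define the \emph{gap} and the \emph{ironed risk tolerance} by
\begin{equation}\label{D}
D=B-\bar B,\qquad \bar\tau=\frac{d\bar B}{dA}=\tau^2\bar B' .
\end{equation}
We call the connected components of $\{D>0\}$ the \emph{ironing intervals}.

\begin{lemma}\label{lem:env}
The function $\bar B$ is $C^1$. The function $\bar\tau$ is nondecreasing and $K$-Lipschitz. It equals $\tau$ on $\{D=0\}$ and is constant on each ironing interval. Moreover,
\[
0\le D\le C,\qquad x/C\le\bar\tau(x)\le Cx,\qquad |xD'|\le C,
\]
and each ironing interval has the form $(x_1,x_2)$ with $0<x_1<x_2\le Cx_1$.
\end{lemma}

\begin{proof}
Since $F\le\bar B\le B$, we have $0\le D\le C$. A convex envelope is affine near each point where it lies strictly below the function. At a contact point it touches a smooth function from below, so it is differentiable there with the same slope. A differentiable convex function is $C^1$. This shows that $\bar\tau$ is continuous and nondecreasing, equals $\tau$ on $\{D=0\}$, and is constant on ironing intervals.

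Choose $k>1$, depending only on $\underline R$ and $\overline R$, such that $\underline R\log k\ge1+\sup D$. By convexity,
\[
\frac{x}{k\overline R^2}\le\frac{\bar B(x)-\bar B(x/k)}{A(x)-A(x/k)}\le\bar\tau(x)\le\frac{\bar B(2x)-\bar B(x)}{A(2x)-A(x)}\le Cx .
\]
This gives the bound on the ironing intervals, and also the bound on $xD'=x\gamma^2(\tau-\bar\tau)$.

Finally, suppose that $\bar\tau(x)<\bar\tau(x')$. Let $y$ and $y'$ be the first and last zeros of $D$ in $[x,x']$. Then $\bar\tau(x')-\bar\tau(x)=\tau(y')-\tau(y)\le K(x'-x)$.
\end{proof}

On an ironing interval $(x_1,x_2)$, the value $c$ of $\bar\tau$ and the gap are thus given by
\[
c=\tau(x_1)=\tau(x_2)=\frac{\int_{x_1}^{x_2}\gamma}{\int_{x_1}^{x_2}\gamma^2},\qquad D(x)=\int_{x_1}^x\gamma(y)\big(1-c\gamma(y)\big)\,dy .
\]
We can now state the main result.

\begin{theorem}[Convex envelope formula]\label{th:main}
Let Assumption \ref{ass} hold. For all $t<T$ with $|r|(T-t)\le1$,
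\begin{equation}\label{main}
\sup_{x>0}\left|\frac{\sigma^2\gamma(x)}{\alpha-r}\,\hat\varphi(t,x)-2D(x)\right|\le C\left(\frac1{\theta\sqrt{T-t}}+|r|(T-t)\right),
\end{equation}
where $C$ depends only on $\underline R$ and $\overline R$.
\end{theorem}

\begin{corollary}\label{cor}
Let $r=0$. As $T-t\to\infty$, $\hat\varphi(t,x)$ converges to
\[
\varphi_\infty(x)=\frac{2\alpha}{\sigma^2}\,\frac{D(x)}{\gamma(x)} .
\]
The function $\varphi_\infty$ is the same for $\gamma$ and for $\lambda\gamma$, for every $\lambda>0$. It vanishes identically if and only if $\gamma$ is nonincreasing.
\end{corollary}

\begin{proof}
The limit is given by \eqref{main}. Replacing $\gamma$ by $\lambda\gamma$ multiplies $A$ by $\lambda^2$, which does not change the class of $A$-convex functions. It multiplies $B$, and hence $D$, by $\lambda$. Finally, $D\equiv0$ if and only if $dB/dA=\tau$ is nondecreasing.
\end{proof}

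\begin{remark}
Let $r=0$. The function $n$ in the proof of Theorem \ref{th:eq} gives current wealth in terms of expected terminal wealth. It solves $n_s+\tau(n)n_y=\frac12\tau(n)^2n_{yy}$, an equation of the form used by Cheng {\it et al.} (2026). Multiplying by $\gamma(n)^2$ gives the conservation law
\[
A(n)_s+B(n)_y=\tfrac12n_{yy},\qquad n(0,y)=y .
\]
The ironing intervals correspond to shocks, $\bar\tau$ is the Rankine--Hugoniot speed, and $n_y=2D(n)$ is the equation of the travelling wave. This explains the formula but is not used in the proof.
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Since $|r|(T-t)=|\rho|s(t)$, the theorem follows from \eqref{rule} and the two lemmas of this section.

\subsection{The upper estimate}

\begin{lemma}\label{lem:up}
If $|\rho|s\le1$, then $w(s,x)\le2D(x)+C(1+s)^{-1/2}+C|\rho|s$ for all $x>0$. In particular $w(s,x)\le C$.
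\end{lemma}

\begin{proof}
We first smooth the envelope. Write $\bar B=\bar\beta(\eta)$, with $\eta$ as in Lemma \ref{lem:F}. Then $0\le\bar\beta'=|A|\bar\tau\le C$. For $\e\le1$, let $\bar B_\e$ be the average of $\bar\beta(\eta-y)$ against a smooth probability density supported in $0<y<\e$. By \eqref{eta}, $A$-convexity means that $e^\eta\bar\beta'$ is nondecreasing, and this property survives translation and averaging. Hence $\bar B_\e$ is smooth and
\[
L\bar B_\e\ge0,\qquad \bar B-C\e\le\bar B_\e\le\bar B,\qquad |x\bar B_\e'|\le C .
\]
Let $c_0>0$ and $C_0$ be constants, depending only on $\underline R$ and $\overline R$, with $LF\ge c_0$ and $1+2(B-F)\le C_0$. Put $\delta(s)=(1+2c_0s/C_0)^{-1/2}$, so that $C_0\delta'=-c_0\delta^3$. Define
\[
v^0=2(1-\delta)(B-\bar B_\e)+2\delta(B-F)+\delta .
\]
Then $v^0\ge\delta$, and $v^0+|xv^0_x|\le M$ for a constant $M$ depending only on $\underline R$ and $\overline R$. Let
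\[
v=v^0+k(s),\qquad k(s)=M(e^{|\rho|s}-1).
\]
We have $L(v-2B)\le-2c_0\delta$ and $v\ge\delta$. Therefore
\[
\cN[v]\le-c_0\delta^3+|\rho|(M+k)=C_0\delta'+k' .
\]
On the other hand $\delta'<0$ and $\bar B_\e\le B$, so
\[
v_s=\delta'\,\big(1+2(\bar B_\e-F)\big)+k'\ge C_0\delta'+k' .
\]
Since $v(0,\cdot)\ge1$, Lemma \ref{lem:comp} gives $w\le v$. Letting $\e\downarrow0$, we obtain $w\le2D+C_0\delta+k$, and $k\le2M|\rho|s$ when $|\rho|s\le1$.
\end{proof}

\subsection{The lower estimate}

The difficulty here is that $w$ may be small for a long time inside an ironing interval, and \eqref{pde} degenerates where $w$ is small. We deal with this by adding a potential of $1/w$ to the quantity that we estimate.

\begin{lemma}\label{lem:low}
If $S>0$ and $|\rho|S\le1$, then $w(S,x)\ge2D(x)-CS^{-1/2}-C|\rho|S$ for all $x>0$.
\end{lemma}

\begin{proof}
Since $w>0$ and $D\le C$, we may assume that $S\ge1$ and that $x$ belongs to an ironing interval, with closure $I=[x_1,x_2]$. We work on $[0,S]\times I$, where $LD=LB$. Put
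\[
N=2D-w,\qquad \cP=\partial_s-\tfrac12w^2L-\rho x\,\partial_x .
\]
Then $N<0$ at $x_1$ and $x_2$. By \eqref{pde} and Lemmas \ref{lem:env} and \ref{lem:up},
\begin{equation}\label{PN}
\cP N=\rho\,(w-2xD')\le C|\rho| .
\end{equation}

Let $g=Gf$ denote the solution of $-Lg=f$ on $I$ that vanishes at $x_1$ and $x_2$. If $f\ge0$, then $g\ge0$. We need the two bounds
\begin{equation}\label{green}
|Gf|+|x(Gf)'|\le\frac C{x_1}\int_I|f|,\qquad |G(f')|\le2\int_I\gamma^2|f| .
\end{equation}
For the first, $g'$ vanishes somewhere in $I$, so $|g'|\le\gamma^2\int_I|f|$. Both $x\gamma^2$ and $\int_I\gamma^2$ are at most $C/x_1$. For the second, $g=G(f')$ satisfies $g'=\gamma^2(\kappa-f)$, where the constant $\kappa$ is given by $\kappa\int_I\gamma^2=\int_I\gamma^2f$.

Now define
\[
\psi=G1,\qquad V(s,\cdot)=G\big(2/w(s,\cdot)\big).
\]
Both functions are nonnegative, and $V(0,\cdot)=2\psi$. By the bounds \eqref{Ybound} for $m$, and since $x_2\le Cx_1$,
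\[
\int_I\frac{dx}{w(s,x)}\le m(s,x_2)\le CSx_1 .
\]
Hence \eqref{green} gives
\begin{equation}\label{pot}
\psi+|x\psi'|\le C,\qquad |xV_x|+\big|G\big((x/w)_x\big)\big|\le CS .
\end{equation}

By \eqref{recip}, $(2/w)_s=LN+2\rho(x/w)_x$. Moreover $G(LN)=\ell-N$, where $\ell(s,\cdot)$ is the $A$-affine function that agrees with $N(s,\cdot)$ at $x_1$ and $x_2$. As $\ell\le0$, we get $V_s\le-N+C|\rho|S$. Also $-\frac12w^2LV=w$ and $-\frac12w^2L\psi=\frac12w^2$. Together with \eqref{PN} and \eqref{pot}, this gives
\begin{align*}
\cP(sN)&\le N+C|\rho|S,\\
\cP V&\le-N+w+C|\rho|S,\\
\cP\psi&\ge\tfrac12w^2-C|\rho| .
\end{align*}
The function $\Psi=sN+V-2\sqrt S\,\psi$ therefore satisfies
\[
\cP\Psi\le w-\sqrt S\,w^2+C|\rho|S\le\frac1{4\sqrt S}+C|\rho|S .
\]
At $s=0$ we have $\Psi=2(1-\sqrt S)\psi\le0$. At $x_1$ and $x_2$ we have $\Psi=sN\le0$. By the weak maximum principle, $\Psi(S,\cdot)\le\frac14\sqrt S+C|\rho|S^2$. Since $V\ge0$ and $\psi\le C$, it follows that
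\[
S\,N(S,x)\le C\sqrt S+C|\rho|S^2 .
\]
Dividing by $S$ proves the lemma, and with it Theorem \ref{th:main}.
\end{proof}

\section{Some applications at zero interest rate}\label{sec:app}

In this section $r=0$, so that $\theta=\alpha/\sigma$ and $\cN[v]=v^2(\frac12Lv-\tau')$.

\subsection{Strictly decreasing risk aversion}

\begin{proposition}\label{prop:rare}
Let $r=0$. If $D$ vanishes near $x$ and $\gamma'(x)<0$, then
\[
\lim_{T-t\to\infty}(T-t)\,\hat\varphi(t,x)=\frac{\gamma(x)}{\alpha\,|\gamma'(x)|} .
\]
\end{proposition}

\begin{proof}
By \eqref{rule}, we must show that $s\,w(s,x)\to1/\tau'(x)$. Fix $0<\lambda<\tau'(x)<\Lambda$. Choose $I=[x-d,x+d]\subset(0,\infty)$ on which $D=0$ and $\lambda<\tau'<\Lambda$, and put $h(y)=(y-x)^2/d^2$. Take $\e>0$ so small that $\lambda\le\tau'\pm\frac\e2Lh\le\Lambda$ on $I$. By Theorem \ref{th:main} there is $s_0$ such that $w\le\e$ on $[s_0,\infty)\times I$. Let $\e_0=\min_Iw(s_0,\cdot)$, and define
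\[
k^+(s)=\frac1{\e^{-1}+\lambda(s-s_0)},\qquad k^-(s)=\frac1{\e_0^{-1}+\Lambda(s-s_0)},\qquad v^\pm=k^\pm\pm\e h .
\]
Then $v^-\le w\le v^+$ at $s=s_0$ and at the ends of $I$. We have
\[
\cN[v^+]\le-\lambda(v^+)^2\le-\lambda(k^+)^2=v^+_s .
\]
Where $v^->w$ we have $0<v^-\le k^-$, and so $\cN[v^-]\ge-\Lambda(k^-)^2=v^-_s$. Lemma \ref{lem:comp} gives $k^-(s)\le w(s,x)\le k^+(s)$. Let $s\to\infty$, and then let $\lambda$ and $\Lambda$ tend to $\tau'(x)$.
\end{proof}

This leading term depends neither on the volatility nor on the level of risk aversion.

\subsection{Locally constant risk aversion}

Let $\Phi$ be the standard normal distribution function, and let $\cI=\Phi'\circ\Phi^{-1}$, with $\cI(0)=\cI(1)=0$. Then $\cI\,\cI''=-1$ on $(0,1)$.

\begin{proposition}\label{prop:flat}
Let $r=0$. Suppose that a level set $\{\bar\tau=c\}$ is an interval $I=[x_1,x_2]$ with $x_1<x_2$, and that $D=0$ on $I$. Then, for $x\in I$,
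\[
\lim_{T-t\to\infty}\sqrt{T-t}\;\hat\varphi(t,x)=\frac{x_2-x_1}{\sigma}\;\cI\Big(\frac{x-x_1}{x_2-x_1}\Big).
\]
\end{proposition}

\begin{proof}
For an interval $Q=[y_1,y_2]\subset(0,\infty)$, put $a_Q=A(y_2)-A(y_1)$ and
\[
H_Q(x)=a_Q\,\big(\max_Q\tau\big)\;\cI\Big(\frac{A(x)-A(y_1)}{a_Q}\Big).
\]
Inside $Q$ we have $H_Q\,LH_Q=-\gamma^2(\max_Q\tau)^2\le-1$. On $I$ we have $\tau=c$. Hence $H_ILH_I=-1$ and $cH_I(x)=(x_2-x_1)\,\cI\big(\frac{x-x_1}{x_2-x_1}\big)$. By \eqref{rule}, we must show that $\sqrt s\,w\to H_I$ on $I$.

The function $v=H_I/\sqrt{s+\max H_I^2}$ solves $v_s=\cN[v]$ inside $I$. It vanishes at the ends of $I$ and is at most $1$ at $s=0$. By Lemma \ref{lem:comp}, $\liminf\sqrt s\,w\ge H_I$.

For the other bound, let $\ell$ be the $A$-affine function that equals $\bar B$ on $I$. Since $I$ is a whole level set of $\bar\tau$, we have $\ell<\bar B$ outside $I$. Take compact intervals with $I\subset\operatorname{int}Q'$ and $Q'\subset\operatorname{int}Q$. By Theorem \ref{th:main} there is $s_0$ such that $w\le2(B-\ell)$ at the ends of $Q'$ for $s\ge s_0$. Put
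\[
v=2(B-\ell)+\frac{H_Q}{\sqrt{s-s_1}},
\]
with $s_1<s_0$ so close to $s_0$ that $v(s_0,\cdot)\ge w(s_0,\cdot)$ on $Q'$. Since $B\ge\ell$ and $LH_Q<0$,
\[
\cN[v]=\frac{v^2\,LH_Q}{2\sqrt{s-s_1}}\le\frac{H_Q^2\,LH_Q}{2(s-s_1)^{3/2}}\le-\frac{H_Q}{2(s-s_1)^{3/2}}=v_s .
\]
So $w\le v$ on $[s_0,\infty)\times Q'$. On $I$ we have $B=\ell$, and thus $\limsup\sqrt s\,w\le H_Q$. Now let $Q$ shrink to $I$.
\end{proof}

\begin{remark}
Proposition \ref{prop:flat} applies whenever $\gamma$ is nonincreasing and is constant on some interval. Hence the exponent $1/2$ in \eqref{main} cannot be improved. The leading term is the strategy of Kulldorff (1993) and Browne (1999), which maximizes the probability of reaching $x_2$ by time $T$ without falling below $x_1$. By contrast, a risk aversion that is constant on the whole line gives a position that does not decay.
\end{remark}

\subsection{The equilibrium wealth}

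\begin{proposition}\label{prop:wealth}
Let $r=0$, and fix $x_0>0$ and $\lambda\in(0,1)$. As $T\to\infty$,
\[
\frac{E[\hat X(T)]}{\theta^2T}\to\bar\tau(x_0),\qquad\text{and}\qquad\sup_{t\le\lambda T}\Big|\Big(1-\frac tT\Big)\bar\tau(\hat X(t))-\bar\tau(x_0)\Big|\to0\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
By \eqref{m} and \eqref{D}, $\gamma^2(m_s-\bar\tau)=(D-w/2)_x$. Integrate in both variables and apply Theorem \ref{th:main}. For every compact interval $I\subset(0,\infty)$ we get
\[
\Big|\int_I\gamma(y)^2\big(m(s,y)-y-s\bar\tau(y)\big)\,dy\Big|\le C\sqrt s .
\]
Let $0<\e\le1/2$. The integral of $\gamma^2$ over each of $[(1-\e)x,x]$ and $[x,(1+\e)x]$ is at least $\e/(Cx)$. So each of these intervals contains a point $y$ with $|m(s,y)-y-s\bar\tau(y)|\le Cx\sqrt s/\e$. Since $m(s,\cdot)$ is increasing and $\bar\tau$ is $K$-Lipschitz,
\[
|m(s,x)-s\bar\tau(x)|\le x\,\big(2+Ks\e+C\sqrt s/\e\big).
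\]
Taking $\e=s^{-1/4}$ and using $\bar\tau(x)\ge x/C$, we obtain
\begin{equation}\label{mlim}
\sup_{x>0}\Big|\frac{m(s,x)}{s\,\bar\tau(x)}-1\Big|\to0\qquad\text{as }s\to\infty .
\end{equation}
The first claim follows, because $E[\hat X(T)]=m(\theta^2T,x_0)$.

Next, $dY=\kappa Y\,dW$ with $\kappa=\theta\tau(\hat X)/Y$. By \eqref{Ybound}, $0\le\kappa(t)\le C\theta/s(t)$, so
\[
\int_0^{\lambda T}\kappa(t)^2dt\le\frac C{(1-\lambda)\theta^2T} .
\]
Hence $\sup_{t\le\lambda T}|Y(t)/Y(0)-1|\to0$ in probability. The second claim now follows from \eqref{Ym} and \eqref{mlim}.
\end{proof}

\section{A model with two levels of relative risk aversion}\label{sec:ex}

Let $r=0$ and $0<R_1<R_2$. Consider an investor who becomes more cautious once her wealth passes the level $1$:
\[
R=R_1\ \text{ on }(0,1-\e],\qquad R=R_2\ \text{ on }[1+\e,\infty),
\]
where $R$ is smooth with values in $[R_1,R_2]$, and $\e$ is small. The constant in \eqref{main} does not depend on $\e$.

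Put $\omega(z)=z-1-\log z$. For $c\in(1/R_2,1/R_1)$, let $x_i=cR_i$ and $f=B-cA$. If $\e$ is small, then $x_1<1-\e$ and $x_2>1+\e$. On the half-line where $R=R_i$, integrating $f'=\gamma-c\gamma^2$ gives
\[
f(x)-f(x_i)=R_i\,\omega(x_i/x).
\]
Hence, locally uniformly in $c$,
\[
f(x_2)-f(x_1)=R_1\omega(cR_1)-R_2\omega(cR_2)+O(\e).
\]
The main term decreases strictly from a positive to a negative value on $(1/R_2,1/R_1)$. Let $c_*$ be its zero. For small $\e$ we may then choose $c=c_*+O(\e)$ such that $f(x_1)=f(x_2)$. On $[1-\e,1+\e]$ we have $f-f(x_1)=R_1\omega(c_*R_1)+O(\e)>0$. So $f>f(x_1)$ on $(x_1,x_2)$.

Consider the function that equals $cA+f(x_1)$ on $[x_1,x_2]$ and equals $B$ elsewhere. Its slope with respect to $A$ is successively $x/R_1$, $c$ and $x/R_2$, so it is $A$-convex. It lies below $B$ and is a chord of $B$ on $[x_1,x_2]$. It is therefore $\bar B$, and $(x_1,x_2)$ is the only ironing interval. For $R_2=2R_1$, its end points tend to about $0.654$ and $1.308$ as $\e\downarrow0$.

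By Corollary \ref{cor},
\[
\varphi_\infty(x)=\frac{2\alpha}{\sigma^2}\Big(x\log\frac x{x_i}-x+x_i\Big),
\]
with $i=1$ on $[x_1,1-\e]$ and $i=2$ on $[1+\e,x_2]$. Outside $[x_1,x_2]$, Proposition \ref{prop:rare} gives $\hat\varphi(t,x)\sim x/(\alpha(T-t))$, as it does everywhere for an investor with $R\equiv R_1$. Our investor is at least as risk averse as that one at every level of wealth. Nevertheless, on $(x_1,x_2)$ her position is larger by a factor of order $T-t$.

Finally, let $x_0<x_1$ and $\lambda_*=1-x_0/x_1$. By Proposition \ref{prop:wealth}, as $T\to\infty$,
\[
\hat X(\lambda T)\longrightarrow
\begin{cases}
\dfrac{x_0}{1-\lambda}, & 0<\lambda<\lambda_*,\\[3mm]
\dfrac{R_2}{R_1}\,\dfrac{x_0}{1-\lambda}, & \lambda_*<\lambda<1,
\end{cases}
\qquad\text{in probability.}
\]
On the time scale of the horizon, wealth follows a deterministic path that jumps across the ironing interval.

\end{document}
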